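# Path-Block-Cycle Inequalities with Unit Node Weights: Hard Separation, Exponential Formulations, and Polynomial-Time Enforcement for Short Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-block-cycle inequalities are valid for node-capacitated graph partitioning, and many of them define facets. Their separation problem has long been believed to be NP-hard. We study, for unit node weights, the cost of using them in a linear relaxation.

We prove that separation is strongly NP-hard. This holds already for facet-defining inequalities with two common nodes and three inner nodes per path, at points satisfying all triangle, star and cycle inequalities. We also prove that a linear relaxation implying the corresponding facets with two inner nodes per path needs $2^{\Omega(n)}$ constraints, even with additional variables.

Both obstacles can be avoided when the paths are short. For every fixed bound on the path length, we give a polynomial-time algorithm that either cuts off a given point by a valid inequality or certifies that it satisfies all path-block-cycle inequalities within that bound. The numbers of cycles and common nodes are unrestricted, and no tolerance is involved. The returned cut may lie outside the class.

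*Keywords:* graph partitioning, separation, extended formulations, polyhedral combinatorics

## 1. Introduction

A class of valid inequalities helps a cutting-plane algorithm only if the algorithm can remove the points that violate it. This paper examines that task for the path-block-cycle (PBC) inequalities.

De Souza & Laurent [7] introduced these inequalities for the equicut polytope, and Ferreira *et al.* [9] extended them to node-capacitated graph partitioning. Sørensen [23] determined which of those with two common nodes define facets. He closed by recalling from [10] the belief that separation is NP-hard, and concluded that heuristics are needed in practice.

We prove three main results, all for unit node weights. Here $r$ is the number of cycles of a PBC and $\ell$ is the number of inner nodes on its $r$-th longest path.

- Separation is strongly NP-hard for each fixed $\ell\ge3$ (Theorem 3). The hardness is not inherited from the cycle inequalities, since the points in our reduction satisfy them all.
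- Every linear relaxation that implies the facets from [23] with $\ell=2$ has size $2^{\Omega(n)}$, for a capacity close to $n/2$ (Theorem 5).
- All PBC inequalities with $\min\{r,\ell\}\le k$ can be enforced exactly in $n^{O(k)}$ time, up to a polynomial in the input length, if other valid inequalities may serve as cuts (Theorem 14).

Thus, for fixed $\ell$, a bound at least as strong as the PBC bound is computable in polynomial time. We do not obtain polynomial time when both $r$ and $\ell$ are unbounded.

The rest of this section gives notation, earlier work and two tools. Section 2 proves the lower bounds. Section 3 constructs a relaxation from sorting networks, and Section 4 builds the algorithm on it. Section 5 lists what remains open.

### 1.1. The polytopes and notation

Let $K_n=(V,E_n)$ be the complete graph and let $1\le b<n$. A multicut is *feasible* if each of its shores has at most $b$ nodes. The convex hull of the incidence vectors of feasible multicuts is $\mathrm{NCMC}_b(K_n)$. Allowing only two shores gives the bisection cut polytope $\mathrm{BC}_b(K_n)$. Both polytopes satisfy

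$$y_{uv}\le y_{uz}+y_{zv},\qquad y(\delta(v))\ge n-b,\qquad y(C)\ge2,$$

where $C$ is any cycle with more than $b$ nodes. These are the *triangle*, *star* and *cycle* inequalities. We write $\delta_S$ for the incidence vector of the cut $\delta(S)$, and we put $y_{vv}=0$.

### 1.2. PBC inequalities

A PBC $G$ with $r\ge2$ cycles has *common nodes* $i_1,\dots,i_t$, where $t\ge2$ and $i_{t+1}=i_1$. For each $k$, it has $r$ *paths* from $i_k$ to $i_{k+1}$. The sets of inner nodes of these $rt$ paths may be empty. They are pairwise disjoint and contain no common node. We list them as $Q^1,Q^2,\dots$ by nonincreasing size and put $\ell=|Q^r|$.

Let $V_G$ be the node set of $G$, and let $a_e$ be the number of paths that use edge $e$. By [9], the PBC inequality

$$a^Ty\ge2r\tag{1}$$

is valid for $\mathrm{NCMC}_b(K_n)$ if and only if

$$|V_G|-\sum_{j<r}|Q^j|\ge b+1.\tag{2}$$

In that case we call $G$ *valid*. From Section 3 onwards we also allow $r=1$, which gives the cycle inequalities.

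We call $G$ *$\ell$-uniform* if $t=2$, all $2r$ paths have $\ell\ge2$ inner nodes, $n=2r\ell+2$ and $b=(r+1)\ell+1$. These are the graphs $PBC_b(\ell,\dots,\ell)$ of [23]. Their inequalities define facets of both polytopes [23, Theorems 18 and 22].

**Definition 1.** An algorithm *enforces* a class of inequalities if, for each rational point $y^*$, it does one of the following:

- it returns an inequality that is valid for $\mathrm{NCMC}_b(K_n)$ and violated by $y^*$;
- it correctly states that $y^*$ satisfies every inequality in the class.

### 1.3. Earlier work and two tools

If the common nodes are contracted to a depot, a PBC becomes a set of vehicle routes. The counting behind (2) is then the counting behind the rounded capacity inequalities, with the roles of point and inequality exchanged. Separating those inequalities is NP-hard [8]. For recent hardness results on other classical classes, see [6, 11].

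Cuts from outside a target class have been used at least since Carr *et al.* [5]. Our relaxation uses local distributions in the manner of Sherali & Adams [21]. It also uses the link between Karchmer–Wigderson games [17] and extended formulations, which was found by Hrubeš [16] and developed in [3, 12]. Sorting networks were used in extended formulations by Goemans [13].

The closest general result we know is that of Fiorini *et al.* [12]. Applied to the standard monotone formulas for connectivity, it gives a relaxation of size $n^{O(r\log n)}$ for PBCs with $r$ cycles. This is not polynomial for any fixed $\ell$. The divisibility conditions in Section 4 are related to the congruency-constrained cuts of [19].

We will use the following two consequences of known algorithms.

**Proposition 1.** *Let $\Pi$ be the convex hull of a possibly empty set of integer vectors whose encoding lengths have a known bound. Suppose that a routine, given a rational point, either stops or returns an inequality of polynomial encoding length that is valid for $\Pi$ and violated by the point. Then in oracle-polynomial time we can either make the routine stop or prove that $\Pi=\emptyset$.*

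**Proof.** Run the nonemptiness algorithm for well-described polyhedra [15, Section 6.4]. Until the routine stops, it acts as a separation oracle. If the algorithm returns a point of $\Pi$, the routine must stop on that point. □

Fix $\rho\in V$, a new node $\omega$ and an integer $\lambda\ge2$. A graph on $V\cup\{\omega\}$ is *divisible* if each component containing neither $\rho$ nor $\omega$ has a multiple of $\lambda$ nodes.

**Proposition 2.** *For nonnegative edge costs, a divisible forest of at most twice the minimum cost of a divisible graph can be found in polynomial time.*

**Proof.** Merge $\rho$ and $\omega$ into a node of weight $1-n$, and give the other nodes weight 1. The indicator of the sets whose weight is not divisible by $\lambda$ is a proper function. The algorithm of Goemans & Williamson [14] therefore applies. □

## 2. Lower bounds

### 2.1. The separation problem

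**Theorem 3.** *Fix $\ell\ge3$. Consider any class of valid PBC inequalities that contains those of all $\ell$-uniform PBCs. It is strongly NP-hard to decide whether a point $y\in[0,1]^{E_n}$ violates an inequality of the class, even if $y$ satisfies all triangle, star and cycle inequalities.*

**Proof.** Let $H$ be a graph on a set $X$ of $m\ell$ nodes. It is NP-complete to decide whether $X$ can be partitioned into paths of $H$ with $\ell$ nodes each [18].

Put $r=m+2$. Let $V$ consist of two nodes $i_1,i_2$, the set $X$, and sets $Y_1,\dots,Y_{r+2}$ of $\ell$ nodes each. Then $n=2r\ell+2$, and we take $b=(r+1)\ell+1$. We call $X,Y_1,\dots,Y_{r+2}$ the *groups*. Consider all sets $W$ of the following three types:

1. $r-1$ of the sets $Y_j$, together with one node of another $Y_j$;
2. $X$ and one set $Y_j$, together with one node of another $Y_j$;
3. $r$ of the sets $Y_j$.

For each $W$, take two multicuts. The first has shores $V\setminus W$ and $W$. The second splits $W$ further into its intersections with the groups. All of these multicuts are feasible, and their number $M$ is polynomial in $n$. Let $y^0$ be the average of their incidence vectors.

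Call an $\ell$-uniform PBC *aligned* if its common nodes are $i_1,i_2$ and the inner nodes of each path lie in one group. Each $W$ meets exactly $r$ paths of an aligned PBC, and each of these is cut twice. So its inequality is tight at $y^0$.

*Claim 1: No star or cycle inequality is tight at $y^0$, and a valid PBC whose inequality is tight at $y^0$ is aligned.*

Every node lies in a shore with fewer than $b$ nodes in one of our multicuts. This settles the star inequalities.

Let $G$ be a cycle with more than $b$ nodes, or a valid PBC with $r'$ cycles, whose inequality is tight at $y^0$. It is then tight at all $M$ multicuts. Any two groups lie together in some $W$. Comparing the two multicuts of that $W$ shows that no edge of $G$ joins different groups.

The graph $G-\{i_1,i_2\}$ has at least $(r+1)\ell$ nodes, which is more than two groups contain. Hence it has at least three components. Deleting two nodes from a cycle leaves at most two components. The same holds for a PBC unless both nodes are common. So $G$ is a PBC in which $i_1$ and $i_2$ are common.

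Suppose that a group contains a third common node. Then edges of total coefficient at least $2r'$ leave this group. Choose $W$ containing this group and another group that meets $G$. Its multicuts have value greater than $2r'$, a contradiction. Hence $t=2$.

Each $W$ now meets exactly $r'$ paths. Type 3 shows that all $Y_j$ carry the same number $c\ge1$ of paths, and that $r'=rc$. Type 1 then shows that $c=1$ and that all nodes of all $Y_j$ belong to $G$. Type 2 shows that $X$ carries $m$ paths.

By (2), any $r+1$ paths have at least $(r+1)\ell$ inner nodes. Applying this to one path in $X$ and $r$ paths in the sets $Y_j$, we see that every path in $X$ has at least $\ell$ inner nodes. Since $|X|=m\ell$, each has exactly $\ell$. This proves the claim.

Let $d$ be 1 on the edges of $H$, 2 on the other pairs within $X$, and 0 elsewhere. Put

$$\varepsilon=\frac1{4nM},\qquad \eta=\frac{2r\varepsilon}{m(\ell-1)+1}\le2\varepsilon,\qquad y=(1-\varepsilon)y^0+\eta d.$$

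The entries of $y$ lie in $[0,1]$ and have a polynomially bounded common denominator. Inside $X$ they equal $\eta$ or $2\eta$. For $u,v\in X$ and $z\notin X$, we have $y_{uz}=y_{vz}\ge(1-\varepsilon)/M\ge\eta$. Hence $y$ satisfies the triangle inequalities.

*Claim 2: The point $y$ satisfies all star and cycle inequalities, and the inequalities of all valid PBCs that are not aligned.*

Suppose first that the right-hand side $a_0$ is at most $2n$. By Claim 1, the slack at $y^0$ is at least $1/M$. The coefficients are nonnegative, so the value at $y$ is at least $(1-\varepsilon)(a_0+1/M)\ge a_0$.

A valid PBC with more than $n$ cycles has more than $b$ common nodes, by (2). Its inequality is a sum of cycle inequalities. This proves the claim.

Finally, consider an aligned PBC that uses $\nu$ pairs within $X$ that are not edges of $H$. Then

$$a^Ty=2r(1-\varepsilon)+\eta\,(m(\ell-1)+\nu)=2r+\eta(\nu-1).$$

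Its inequality is violated exactly when $\nu=0$. So the class contains a violated inequality exactly when $H$ has the required partition. □

For two common nodes, the bound $\ell\ge3$ cannot be lowered unless P = NP.

**Proposition 4.** *The inequalities of the valid PBCs with $t=2$ and $|Q^1|=|Q^r|=2$ can be separated in polynomial time.*

**Proof.** Enumerate $i_1,i_2$ and the numbers $n_0,n_1,n_2$ of paths with 0, 1 and 2 inner nodes. These numbers determine validity, and their sum is at most $n$.

On $V\setminus\{i_1,i_2\}$, give each pair the cost of the cheaper path through it. Add $n_1$ dummy nodes joined to every $v$ at cost $y_{i_1v}+y_{vi_2}$. Add $n-2-n_1-2n_2$ dummy nodes joined to every $v$ at cost 0. A minimum-cost perfect matching minimizes the left-hand side. □

### 2.2. The size of linear relaxations

The *size* of a linear formulation is its number of inequalities, with additional variables allowed. Suppose that some points satisfy some inequalities. The least size of a formulation that contains the points and implies the inequalities is within one of the nonnegative rank of their slack matrix [4, 24].

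**Theorem 5.** *Let $n=4r+2$ and $b=2r+3$. Every linear formulation whose projection contains $\mathrm{BC}_b(K_n)$ and satisfies the inequalities of all 2-uniform PBCs has size $2^{\Omega(n)}$. In particular, this holds for relaxations of $\mathrm{NCMC}_b(K_n)$.*

**Proof.** Split $V$ into $\{i_1,i_2\}$, a set $X$ of $2r$ nodes, and $r$ fixed pairs. A perfect matching $M$ on $X$, together with the fixed pairs, defines a 2-uniform PBC.

Given an odd set $U\subseteq X$, add fixed pairs to it to obtain a set $W$ of $2r-1$ nodes. Then $\delta(W)$ is a feasible bisection cut. The set $W$ meets $(|W|+|M\cap\delta(U)|)/2$ paths, each of which is cut twice. Hence

$$a^T\delta_W-2r=|M\cap\delta(U)|-1.$$

After transposition, these entries form the slack matrix of the perfect matching polytope on $X$, apart from its $O(r^2)$ nonnegativity constraints. That matrix has nonnegative rank $2^{\Omega(r)}$ by Rothvoß [20]. □

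The same idea gives a bound in terms of the number of cycles.

**Proposition 6.** *There is $c>0$ such that the following holds for every sufficiently large fixed $r$ and infinitely many $n$, with $b=n-2r+1$. Every linear relaxation of $\mathrm{BC}_b(K_n)$ that implies the inequalities of all valid PBCs with $r$ cycles and $\ell=2$ has size at least $n^{cr}$.*

**Proof.** Take a set $X$ of $m$ nodes, a copy $v'$ of each $v\in X$, $r-1$ fixed pairs, and $m+r-1$ common nodes. For a matching $M$ on $X$, form the pairs $uv$ and $u'v'$ for each $uv\in M$, and the pair $vv'$ for each unmatched $v$. Between each two consecutive common nodes, place one of these pairs or one fixed pair on a path, and leave the other $r-1$ paths empty. This PBC is valid.

Extend an odd set $U\subseteq X$ with $|U|\le2r-1$ by fixed pairs to a set $W$ of size $2r-1$. The slack at $\delta_W$ is $|U|-1-2|M\cap E_n(U)|$.

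A relaxation of size $s$ therefore yields a relaxation of the matching polytope of size $s+O(m^2)$ that implies the nonnegativity constraints, the degree constraints and these odd-set constraints. It approximates the matching polytope within the factor $1+1/(2r)$. By Sinha [22, Theorem 1.2], a $(1+\epsilon)$-approximation with $2/m\le\epsilon\le1$ needs size at least $\binom{m}{c_0/\epsilon}$, for an absolute constant $c_0>0$. □

## 3. A relaxation from sorting networks

We fix a *root* $\rho\in V$ and describe only the shore that contains it.

### 3.1. Local distributions

A *token list* is a sequence $\tau=(v_1,\dots,v_N)$ of $N\le2n$ nodes, with repetitions allowed. We regard a node set as a list without repetitions. A set $S\ni\rho$ *respects* $(\tau,\beta)$ if at most $\beta$ tokens lie in $S$.

Take a sorting network with $N$ inputs and depth $O(\log n)$ that sorts into nonincreasing order [1]. A *wire* is an input of the network or an output of a comparator. A *track* is a sequence of wires leading from an input to an output through successive comparators. Its *neighborhood* consists of its wires and all four wires of each comparator that it passes. There are $n^{O(1)}$ tracks, and each neighborhood has $O(\log n)$ wires.

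Introduce a binary variable $s_v$ for each node, indicating membership in the shore of $\rho$. Give each wire a binary variable as well, using $s_{v_k}$ for the $k$-th input.

**Definition 2.** A *window* of level $h$ consists of the variables of at most $h$ neighborhoods and of at most $2h+6$ nodes. An assignment to a window is *admissible* if it satisfies each of the following conditions whose variables lie in the window:

- $s_\rho=1$;
- a comparator outputs the maximum and the minimum of its inputs;
- an output of the network with index greater than $\beta$ is 0.

A *local distribution* of level $h$ gives each window a probability distribution on its admissible assignments, so that any two have the same marginal on their common variables.

Local distributions form a polytope with an explicit description of size $n^{O(h+1)}$. Each defines a linear expectation $\mathbb E$ on sums of functions that each depend on one window. Put

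$$y_{uv}=\mathbb E|s_u-s_v|.$$

Let $R_h(\tau,\beta)$ be the set of these vectors $y$, and write $R=R_1$. For $\beta<0$ we take this set to be empty. It contains $\delta_S$ whenever $S$ respects $(\tau,\beta)$. Its points satisfy the triangle inequalities, and $y_{\rho v}=\mathbb E[1-s_v]$.

An *event* $Z$ is an assignment to one neighborhood and at most two nodes. There are $n^{O(1)}$ events, and we consider only those of positive probability. Conditioning on $Z$ gives a local distribution of level $h-1$, with expectation $\mathbb E^Z$ and vector $y^Z$.

### 3.2. Finding nodes outside the shore

Let $G$ be a PBC with $i_1=\rho$. For a path $P$ with ends $i,i'$, define

$$x_P(y)=\tfrac12\big(y(P)-y_{ii'}\big),\qquad x(y)=\sum_Px_P(y),\qquad A(y)=\tfrac12\sum_{k=1}^ty_{i_ki_{k+1}}.$$

Half the slack of (1) is then

$$F(y)=\tfrac12a^Ty-r=x(y)-r\,(1-A(y)).\tag{3}$$

For consecutive common nodes $i,i'$, the triangle inequalities give

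$$x_P\ge0,\qquad y_{\rho i}\le A,\qquad y_{\rho i}+y_{ii'}+y_{i'\rho}\le2A.\tag{4}$$

In particular, $F\ge0$ whenever $A\ge1$.

For an inner node $v$ of $P$, put $e_v=s_is_{i'}$. For a common node, put $e_v=s_v$. In both cases, $e_v=0$ means that some common node has value 0. Let

$$o_v=\mathbb E[(1-s_v)e_v].$$

This is zero for common nodes. For an inner node, the distribution of $(s_i,s_v,s_{i'})$ shows that

$$o_v\le\min\{y_{iv},y_{vi'}\},\qquad o_v\le\tfrac12(y_{iv}+y_{vi'}-y_{ii'})\le x_P.\tag{5}$$

**Lemma 7.** *Let $y$ come from a local distribution of level at least 1 for $(\tau,\beta)$. Let $w,c\ge1$ be integers, and let $\Theta$ be a set of at least $\beta+w$ tokens. Suppose that $\phi:\Theta\to V_G$ satisfies $y_{v_k\phi(k)}=0$ for all $k\in\Theta$, and maps at most $c$ tokens to the inner nodes of any one path.*

*Then $y$ is a convex combination $\sum_Zp_Zy^Z$ over events of two kinds.*

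- *For an* outer *event, $A(y^Z)\ge1$.*
- *For an* inner *event, some $v\in\phi(\Theta)$ has $o_v=1$ after conditioning.*

*The inner events have total weight $\gamma\le c\,x(y)/w$.*

**Proof.** Evaluate the network on the incidence vector of $\Theta$. Call a wire *marked* if it has value 1 in this evaluation while its variable is 0. The outputs $\beta+1,\dots,\beta+w$ are always marked.

A comparator has at least as many marked inputs as marked outputs. If its $\Theta$-values are $(1,1)$, the two numbers are equal. If they are $(0,0)$, both numbers vanish. If they differ, only the maximum can be marked, and then both input variables are 0, so one input is marked.

For each comparator and each assignment to its inputs, fix an injection from its marked outputs to its marked inputs. For a segment $\pi$ of a track, let $\chi_\pi$ indicate that its wires are marked and linked by these injections.

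If we extend $\pi$ backwards through a comparator, the indicators of the two extensions sum to $\chi_\pi$. If we extend it forwards, they sum to at most $\chi_\pi$. Each of these relations holds within a single neighborhood. By induction, every nonnegative function $g$ of two node variables satisfies

$$\sum_{\pi\text{ ends at output }j}\mathbb E[\chi_\pi g]=\mathbb E[g]\qquad(\beta<j\le\beta+w),\tag{6}$$

$$\sum_{\pi\text{ starts at token }k}\mathbb E[\chi_\pi g]\le\mathbb E[(1-s_{v_k})g],\tag{7}$$

where both sums run over whole tracks.

Consider each track $\pi$ from a token $k\in\Theta$ to one of the $w$ outputs in (6). Take all events that assign its neighborhood so that $\chi_\pi=1$ and also assign the variables of $e_{\phi(k)}$. Give each event its probability divided by $w$. By (6), this expresses $y$ as a convex combination.

If $e_{\phi(k)}=0$, the event is outer by (4). Otherwise $s_{\phi(k)}=s_{v_k}=0$ and $e_{\phi(k)}=1$, so it is inner. By (7) and (5),

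$$w\gamma\le\sum_{k\in\Theta}o_{\phi(k)}\le c\,x(y).\qquad□$$

When $\Theta$ is a subset of $V_G$, we take $\phi$ to be the identity.

**Lemma 8.** *Under the assumptions of Lemma 7,*

$$F(y)\ge\Big(\frac wc-r\Big)\big(1-A(y)\big).\tag{8}$$

*If $w\ge cr$, then $F(y)\ge0$.*

**Proof.** The outer events give $A\ge1-\gamma$. Hence $x\ge w\gamma/c\ge(w/c)(1-A)$, and (3) gives (8). The last statement follows from (8) if $A\le1$, and from (3) otherwise. □

### 3.3. PBCs with few cycles

**Proposition 9.** *Every point of $R_h(V,b)$ satisfies the inequality of every valid PBC that has $r\le h$ cycles and has $\rho$ as a common node.*

**Proof.** We show by induction on $j=0,\dots,r$ that $F\ge0$ for any local distribution of level $j$ in which $r-j$ distinct paths each have a node with $o_v=1$. The case $j=r$ is the proposition. For $j=0$, (5) gives $x\ge r$, so $F\ge0$.

For $j\ge1$, let $\Theta$ be $V_G$ without the inner nodes of these $r-j$ paths. By (2), $|\Theta|\ge b+1$. Apply Lemma 7 with $w=1$ and $c=n$. An outer event has $F(y^Z)\ge0$. An inner event supplies one more path with a node having $o_v=1$, so induction gives $F(y^Z)\ge0$. Since $F$ is affine, $F(y)\ge0$. □

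A feasible multicut contains $\delta(S)$, where $S$ is the shore of $\rho$. We may therefore require $y$ to dominate a point of $R_h(V,b)$ for every root. This relaxation has size $n^{O(h)}$ and implies all PBC inequalities with at most $h$ cycles. By Proposition 6, the order of the exponent is optimal.

## 4. PBCs with short paths

### 4.1. A validity test

Fix $\rho$, $r\ge8$ and $\lambda\ge2$. Let $\mathcal G$ consist of the PBCs with $r$ cycles that have $\rho$ as a common node, have at most $\lambda$ inner nodes on each path, and satisfy

$$|V_G|\ge b+1+(r-1)\lambda.\tag{9}$$

A point is *safe* if it satisfies (1) for every $G\in\mathcal G$. Let $\mathcal S=\{S\subseteq V:\rho\in S,\ |S|\le b\}$.

We will search for a cut $\alpha^Ty\ge2r$ in the space of coefficient vectors, so we need a test for a rational candidate $\alpha\ge0$. Call $S\in\mathcal S$ *bad* if $\alpha^T\delta_S<2r$. A bad set has $\alpha^T\delta_S\le2r-\sigma$, where $1/\sigma$ is a common denominator of $\alpha$.

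**Definition 3.** A *witness* is a safe point $y$ with $\alpha^Ty<2r$. To *settle* a subfamily of $\mathcal S$ is either to find a witness or to prove that the subfamily contains no bad set.

A witness separates $\alpha$ from the coefficient vectors of $\mathcal G$. We settle three successively larger kinds of families. Running times in Sections 4.1–4.4 omit a factor polynomial in the encoding length of $\alpha$.

### 4.2. Cells

Partition $V$ into parts $K_{\rm in}\ni\rho$, $K_{\rm out}$ and $K_1,\dots,K_m$, where every $|K_j|$ is divisible by $\lambda$ and $K_{\rm out}$ may be empty. The corresponding *cell* consists of the sets in $\mathcal S$ that are unions of $K_{\rm in}$ and some of the $K_j$.

**Lemma 10.** *A cell can be settled in time $n^{O(1)}$.*

**Proof.** We may assume that $|K_{\rm in}|\le b$. Place $|K_j|/\lambda$ tokens on one node of each $K_j$. If $K_{\rm out}$ is nonempty, place $n$ tokens on one of its nodes. Every set in the cell respects this list $\tau$ with

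$$\beta=\lfloor(b-|K_{\rm in}|)/\lambda\rfloor.$$

Use linear programming to seek $y\in R(\tau,\beta)$ that vanishes within each part and satisfies $\alpha^Ty\le2r-\sigma$. If there is none, the cell has no bad set. It remains to show that any such $y$ is safe.

Let $G\in\mathcal G$. Partition $V_G$ into *classes*, namely the nonempty sets $Q^j$ and the single common nodes. Join each class to every token whose part it meets.

Consider a vertex cover of this bipartite graph, of size $q$. If it contains $n$ tokens of $K_{\rm out}$, then $q\ge n\ge\beta+r$ by (9). Otherwise, each node of $V_G\setminus K_{\rm in}$ lies in a class of the cover, or in some $K_j$ all of whose tokens are in the cover. Hence $|V_G|\le|K_{\rm in}|+\lambda q$. By (9),

$$q\ge r-1+\frac{b+1-|K_{\rm in}|}{\lambda}>r-1+\beta.$$

By König's theorem, there is a matching with $\beta+r$ edges. Map each matched token to a node that lies in both its part and its class. Lemma 8, with $w=r$ and $c=1$, gives $F(y)\ge0$. □

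### 4.3. Balls

For the next two lemmas we use the following *standard search*. Given a family, let $\Pi$ be the convex hull of the deterministic level-1 local distributions for $(V,b)$ that its bad sets define. This is a 0/1 polytope in $n^{O(1)}$ variables, and we apply Proposition 1 to it.

The routine first checks the following:

- the query point is a local distribution;
- its vector $y$ satisfies $\alpha^Ty\le2r-\sigma$;
- $y^Z\in R(V,b)$ for every event $Z$.

It then makes further checks, which we specify below. If all checks pass, it stops and returns $y$.

We may check that $y^Z$ belongs to any explicitly described polytope containing $\delta_S$ for all bad sets $S$ of the family. If such a check fails, linear programming gives a separating inequality for $y^Z$. Multiplying it by the probability of $Z$ gives a linear inequality that is valid for $\Pi$ and violated by the query point.

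**Lemma 11.** *Suppose that the three initial checks pass and that $F(y)<0$ for some $G\in\mathcal G$. Then $|V_G|<b+r\lambda$, and there is an event $Z$ with*

$$F(y^Z)<1,\qquad A(y^Z)<2/r\le1/4,\qquad x(y^Z)<r+1.\tag{10}$$

**Proof.** The bound on $|V_G|$ follows from the last statement of Lemma 8.

Apply Lemma 7 with $\Theta=V_G$, $c=\lambda$ and $w=(r-1)\lambda+1$. With sums over the inner events, we have

$$x(y)\ge(r-1)\gamma,\qquad A(y)\ge1-\gamma+\sum p_ZA(y^Z).$$

Since $F(y)<0$, (3) gives $r\sum p_ZA(y^Z)<\gamma$. The outer events have $F\ge0$, so also $\sum p_ZF(y^Z)<0$. Hence some inner event satisfies

$$F(y^Z)+rA(y^Z)<1.$$

As $y^Z\in R(V,b)$ and $-1<w/c-r\le0$, inequality (8) gives $F(y^Z)\ge-1$. This proves the first two bounds in (10), and (3) gives the third. □

For a set $U\subseteq V$ with $|U|\le b+2r\lambda$, the *ball* around $U$ is

$$\mathcal B(U)=\{S\in\mathcal S:|S\cap U|>b-7r\lambda\}.$$

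Its members satisfy $|S\setminus U|\le7r\lambda$ and $|U\setminus S|\le9r\lambda$.

**Lemma 12.** *A ball can be settled in time $n^{O(\lambda)}$.*

**Proof.** Run the standard search with three further checks for every event $Z$.

(a) Check that $\sum_{v\in V}(1-y^Z_{\rho v})\le b$ and that $y^Z\in R(V\setminus U,7r\lambda)$.

(b) For all nodes $u,v$, check that

$$\mathbb E^Z\Big[\,|s_u-s_v|\Big(9r\lambda-\sum_{z\in U}(1-s_z)\Big)\Big]\ge0.$$

(c) Give each edge $uv$ the cost $y^Z_{uv}$ and each edge $v\omega$ the cost $1-y^Z_{\rho v}$. Compute a divisible forest $H$ by Proposition 2, and check that its cost exceeds $160\lambda$.

A failure of (a) or (b) gives a cut for $\Pi$ directly. Suppose that (c) fails. Consider the sets $S\in\mathcal S$ that cut at most $160\lambda$ edges of $H$, where $\omega$ is regarded as outside $S$.

These sets are covered by $n^{O(\lambda)}$ cells. To obtain the cells, enumerate the cut edges and the side of one node in each component that contains a cut edge. This determines the sides of all nodes in those components and in the components of $\rho$ and $\omega$. The remaining components are the parts $K_j$.

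Settle these cells by Lemma 10. If a witness appears, stop and return it. Otherwise every bad set cuts at least $160\lambda+1$ edges of $H$. This is a linear inequality in $\delta_S$, and $y^Z$ violates it, so we again obtain a cut for $\Pi$.

We must show that $y$ is safe when all checks pass. Suppose that it violates the inequality of $G\in\mathcal G$, and choose $Z$ by Lemma 11. For the rest of the proof, all quantities are conditioned on $Z$, and we omit the superscript. Put

$$J=\sum_{v\notin V_G}(1-y_{\rho v}),\qquad \Delta_P=\lambda x_P-\sum_{v\text{ inner on }P}o_v.$$

By (5), $\Delta_P\ge0$.

*Claim 1: $|V_G\setminus U|<9r\lambda$.*

Otherwise, apply (8) to the relaxation in (a), with $\Theta=V_G\setminus U$, $w=2r\lambda$ and $c=\lambda$. It gives $F\ge r(1-A)>1$, contrary to (10).

*Claim 2: $\sum_P\Delta_P+J\le38\lambda$.*

Let $\hat A=\frac12\sum_k|s_{i_k}-s_{i_{k+1}}|$. For $v\in V_G$, condition on $s_v$ and the variables of $e_v$. This uses at most three of the six available nodes, so the triangle inequalities still hold. By (4), the conditional expectation of $\hat A$ is at least 1 when $e_v=0$. Hence

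$$y_{\rho v}=o_v+\mathbb E[(1-s_v)(1-e_v)]\le o_v+\mathbb E[(1-s_v)\hat A].$$

Sum over $V_G$ and use Claim 1, check (b) and (10). We obtain

$$\sum_{v\in V_G}y_{\rho v}\le\sum_{v\in V_G}o_v+18r\lambda A\le\sum_{v\in V_G}o_v+36\lambda.$$

By (a) and (9), the left-hand side is at least $(r-1)\lambda+1+J$. Since $\sum_P\Delta_P=\lambda x-\sum_vo_v$ and $x<r+1$, the claim follows.

*Claim 3: There is a divisible graph of cost at most $80\lambda$.*

Call a path *full* if it has $\lambda$ inner nodes, and *short* otherwise. Take the following edges:

- the edges between inner nodes of each full path;
- all edges of the short paths;
- the edges $i_ki_{k+1}$;
- the edges $v\omega$ for $v\notin V_G$.

The resulting graph is divisible. A short path with ends $i,i'$ has $\Delta_P\ge x_P$, so its cost is at most $2\Delta_P+y_{ii'}$. For a full path with first and last inner nodes $u\ne v$, (5) bounds the cost of its inner edges by

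$$y(P)-y_{iu}-y_{vi'}\le(x_P-o_u)+(x_P-o_v)+y_{ii'}\le\Delta_P+y_{ii'}.$$

The terms $y_{ii'}$ sum to $2rA$ over all paths. The total cost is therefore at most

$$2\sum_P\Delta_P+J+2rA+2A\le76\lambda+5\le80\lambda.$$

By Claim 3 and Proposition 2, the forest in (c) costs at most $160\lambda$. So (c) would have failed, a contradiction. □

### 4.4. All shores

**Lemma 13.** *The family $\mathcal S$ can be settled in time $n^{O(\lambda)}$.*

**Proof.** Run the standard search with two further checks for every event $Z$.

(d) For every $T\subseteq V\setminus\{\rho\}$ with $|T|=8\lambda$, check that $y^Z$ lies in the convex hull of the polytopes

$$R_{T,j}=\Big\{y\in R(V\setminus T,\,b-j):\ \sum_{v\in T}(1-y_{\rho v})=j\Big\},\qquad j=0,\dots,8\lambda.$$

This hull contains $\delta_S$ for every $S\in\mathcal S$, and it has a formulation of polynomial size [2].

(e) Let $U=\{v:y^Z_{\rho v}\le1/2\}$. If $|U|>b+2r\lambda$, do nothing. Otherwise settle $\mathcal B(U)$ by Lemma 12, and stop if this yields a witness. If it does not, every bad set respects $(U,b-7r\lambda)$, and we check that $y^Z\in R(U,b-7r\lambda)$.

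Suppose that all checks pass but $y$ violates the inequality of $G\in\mathcal G$. Choose $Z$ by Lemma 11, let $U$ be its set in (e), and again omit the superscript.

*Claim 1: $|V_G\setminus U|\le5r\lambda$.*

By (4) and (10), all common nodes lie in $U$. If an inner node $v$ of a path $P$ is outside $U$, then

$$2x_P\ge y_{iv}+y_{vi'}-y_{ii'}\ge2y_{\rho v}-2A>\tfrac12.$$

Since $x<r+1$, there are fewer than $4(r+1)\le5r$ such paths.

*Claim 2: $|U\setminus V_G|<8\lambda$.*

Otherwise choose $T\subseteq U\setminus V_G$ with $|T|=8\lambda$. On $R_{T,j}$, apply (8) with $\Theta=V_G$, $c=\lambda$ and $w=(r-1)\lambda+1+j$. This gives

$$F\ge\Big(\frac{j+1}{\lambda}-1\Big)(1-A)\ge\frac j\lambda-1-8A.$$

Because $T\subseteq U$, the mean of $j$ in the convex combination from (d) is at least $4\lambda$. Hence $F\ge3-8A>1$, contrary to (10).

By Claim 2 and Lemma 11, $|U|\le b+r\lambda+8\lambda\le b+2r\lambda$. So the membership check in (e) was made and passed. By Claim 1, $|V_G\cap U|\ge b-5r\lambda$. Apply (8) to $R(U,b-7r\lambda)$ with $\Theta=V_G\cap U$, $w=2r\lambda$ and $c=\lambda$. It gives $F\ge r(1-A)>1$, which again contradicts (10). □

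### 4.5. Enforcing the inequalities

**Theorem 14.** *For unit node weights and every $k\ge1$, the valid PBC inequalities with $\min\{r,\ell\}\le k$ can be enforced deterministically in time $n^{O(k)}L^{O(1)}$, where $L$ is the encoding length of the given point. The number of common nodes is unrestricted.*

**Proof.** Let $y^*$ be the point. First check the bounds $0\le y^*\le1$ and the triangle inequalities. Next, for every root, check that $y^*$ dominates a point of $R_h(V,b)$, where $h=\max\{k,7\}$. Any failure gives a valid violated inequality. Otherwise Proposition 9 covers all PBCs with $r\le h$.

Consider a valid PBC with $r\ge8$ and $\ell=\lambda\le k$. Shorten its $r-1$ longest paths to $\lambda$ inner nodes each. This is the triangular reduction of [23]. It preserves (2) and does not increase $a^Ty^*$, and the resulting PBC satisfies (9).

If $\lambda=0$, the resulting inequality is a multiple of a cycle inequality, which is covered by Proposition 9. If $\lambda=1$, it holds on $R(V,b)$ by Lemma 8 with $w=r$ and $c=1$. It remains to treat the class $\mathcal G$ for each $\rho$, each $8\le r\le n$ and each $2\le\lambda\le k$.

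Let $\Pi$ be the convex hull of the coefficient vectors $a$ of those PBCs in $\mathcal G$ whose inequalities $y^*$ violates. These are integer vectors with entries at most $2r$. Let $1/\sigma^*$ be a common denominator of $y^*$. Apply Proposition 1 with the following routine.

Given $\alpha$, check the inequalities $\alpha\ge0$ and $\alpha^Ty^*\le2r-\sigma^*$, which are valid for $\Pi$. If they hold, settle $\mathcal S$ by Lemma 13.

- If we obtain a witness $y$, then $a^Ty\ge2r$ holds for all $a\in\Pi$ and fails for $\alpha$. Return this cut.
- If there is no bad set, stop. Every feasible multicut contains $\delta(S)$ for some $S\in\mathcal S$, and $\alpha\ge0$. So $\alpha^Ty\ge2r$ is valid for $\mathrm{NCMC}_b(K_n)$ and is violated by $y^*$.

If the routine never stops, then $\Pi=\emptyset$ and $y^*$ is safe.

Proposition 1 is nested three times, each time in dimension $n^{O(1)}$. The linear programs solved within these searches have polynomial size, so encoding lengths remain polynomial. The enumerations of cells and of sets $T$ contribute a factor $n^{O(k)}$, as does the initial test with $R_h(V,b)$. □

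**Corollary 15.** *Let $c$ be an integer cost vector of encoding length $L$, and let $z^*$ be the minimum cost of a feasible multicut. Let $z_k$ be the minimum of $c^Ty$ over $[0,1]^{E_n}$ subject to the triangle and star inequalities and all valid PBC inequalities with $\min\{r,\ell\}\le k$. In time $n^{O(k)}L^{O(1)}$, one can compute an integer $z$ with*

$$z_k\le z\le z^*.$$

**Proof.** For an integer $z$, apply Proposition 1 to the convex hull of the feasible multicuts of cost at most $z$. The routine checks $c^Ty\le z$ and the explicit constraints, and then uses Theorem 14. We learn either that $z^*>z$ or that $z_k\le z$.

Binary search between $-\|c\|_1-1$ and $\|c\|_1$ finds an integer $z$ with $z^*>z-1$ and $z_k\le z$. Since $z^*$ is an integer, $z\le z^*$. □

## 5. Concluding remarks

Separating PBC inequalities and obtaining the bound they provide are different computational problems. For fixed $\ell\ge3$ and unit node weights, the first is strongly NP-hard, while a bound at least as strong can be computed in polynomial time. Already for $\ell=2$, no relaxation of subexponential size implies all the inequalities.

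Since $r\ell\le n$, Theorem 14 enforces the whole class in time $2^{O(\sqrt n\log n)}L^{O(1)}$. Whether polynomial time is possible remains open. The dependence on $\ell$ arises mainly because a shore that is nearly tight for (1) can split about $\ell$ paths, and Lemma 12 enumerates the resulting cut edges.

We have not treated general node weights or the strengthened PBC inequalities of [23]. The constants in our exponents are large, so the algorithm does not replace heuristic separation in practice.
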